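\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Backward stability and near-optimality in\\ one-pass nonsmooth stochastic optimization}
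\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online methods are known to be asymptotically optimal for nonsmooth stochastic problems with a sufficiently regular solution. We ask what a single pass over the data costs when no regularity is available. For stochastic variational inequalities with bounded monotone sample maps on a convex body in $\R^d$, including Lipschitz convex programs, it costs little. We give a streaming method that stores $\mathrm{poly}(d,\log n)$ of its $n$ samples and, with high probability, matches the two-point local minimax risk of each instance in this class. The match is up to a constant factor, a polynomially small additive error, and a factor $\widetilde O(d^4)$ in the sample size. The proof rests on a principle that needs neither convexity nor moments: an algorithm that queries few expectations can be run on a stream so that all replies are exact for a single distribution close to the true one.
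\end{abstract}

\section{Introduction}
Averaged stochastic gradient descent looks at each sample once. On smooth strongly convex problems it is nonetheless asymptotically as accurate as any estimator that keeps the whole data set \cite{PJ}. Duchi and Ruan \cite{DR} and Davis, Drusvyatskiy, and Jiang \cite{DDJ} reached the same conclusion for constrained and nonsmooth problems with a regular solution. The question behind these results makes no reference to regularity: is there any problem on which an online method must be much less accurate than an offline one? We show that among bounded monotone problems in fixed dimension there is none, in a local minimax sense and up to logarithmic factors.

We consider the variational inequality
\begin{equation}\label{eq:vi}
0\in A_P(x)+N_{\cX}(x),\qquad\text{where}\qquad A_P(x)=\mathop{\EE}_{z\sim P}A(x,z).
\end{equation}
Here $\cX\subset\R^d$ is a convex body and $P$ is known only through independent samples. The maps $A(\cdot,z)$ are monotone and uniformly bounded. They may be discontinuous, in which case \eqref{eq:vi} is read in the weak sense of Section~\ref{sec:monotone}. Subgradients of Lipschitz convex losses and convex-concave games are the main examples.

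The theory in \cite{DDJ} is built on the map $S(v)$ that solves \eqref{eq:vi} with $v$ on the left side. Suppose that $S$ is smooth near the origin, that its image is a manifold along which two Whitney-type conditions hold, and that the problem is strongly monotone along this manifold. Then, under suitable assumptions on the noise, averaged forward-backward iterates that converge to the solution $x^\star$ satisfy
\begin{equation}\label{eq:clt}
\sqrt n\,(\bar x_n-x^\star)\xrightarrow{D}\mathsf N\big(0,\nabla S(0)\,\Cov(A(x^\star,z))\,\nabla S(0)^\top\big),
\end{equation}
and this covariance is optimal. The formula has no meaning if strict complementarity fails, if the objective is flat, or if the solution is not unique. Near such problems it need not describe any realistic sample size.

A benchmark that always makes sense is the risk against the hardest alternative \cite{DL,ZCDL}:
\begin{equation}\label{eq:bench}
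\fM_k(P)=\sup_{Q}\ \inf_{\tilde x}\ \max_{P'\in\{P,Q\}}\ \mathop{\EE}_{z_1,\dots,z_k\sim P'}\big[\err_{P'}(\tilde x(z_1,\dots,z_k))\big].
\end{equation}
Here $\err_{P'}$ is the distance to the solution set under $P'$, or the excess objective value. The estimator $\tilde x$ has unlimited memory and is told that the distribution is one of two. We let the alternatives $Q$ put mass on linear and quadratic losses, as they can in the class of all bounded monotone problems. Our main result is the following.

\begin{quote}
There is a one-pass method that evaluates each arriving sample at $O(d)$ points, stores $O(d^7\log^2 n)$ samples, and for every $P$ returns with high probability a point whose error is at most $10\,\fM_k(P)+O(n^{-10})$, where $k\asymp n/(d^4\log^3 n)$.
\end{quote}

This summary suppresses the logarithm of the aspect ratio of $\cX$; Theorem~\ref{thm:minimax} is the precise statement. It assumes no smoothness, growth, uniqueness, or constraint qualification, and no condition number appears in it.

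The theorem follows from a stronger property, which a numerical analyst would call backward stability. The output solves, to any prescribed polynomial accuracy, the problem \eqref{eq:vi} for a distribution $Q$ within squared Hellinger distance $\eps=O(d^4\log^3n/n)$ of $P$. When the noise $A(x,z)-A_P(x)$ is continuous in $x$, it follows that the output lies next to a point $x$ with
\begin{equation}\label{eq:introS}
x\in S(v),\qquad v\in\sqrt{2\eps}\ \Cov(A(x,z))^{1/2}\,\BB+O(\eps)\,\BB .
\end{equation}
This is a finite-sample form of \eqref{eq:clt} in which $S$ replaces its Jacobian. If the solution is unique, and both $S$ and the noise satisfy H\"older bounds there, a two-stage variant removes all losses from the leading term (Theorem~\ref{thm:exact}). It yields \eqref{eq:clt} when $S$ is differentiable at the origin, and non-Gaussian limits when $S$ has a nonlinear homogeneous expansion.

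Finite-sample guarantees of local minimax type have required much more structure. Frostig et al.\ \cite{FGKS} and Jiang and Pananjady \cite{JP} treat smooth strongly convex objectives, while Yang and Yuan \cite{YY} study the local minimax regret for linear ones. The closest result is due to Zhu, Chatterjee, Duchi, and Lafferty \cite{ZCDL}. They attain their version of \eqref{eq:bench} up to logarithms in dimension one, with additive Gaussian noise and a growth condition, and they ask about higher dimensions and general sampled losses. We answer both questions when a sample may be evaluated at several points; their oracle allows only one.

For general Lipschitz convex problems, recursive regularization \cite{AZ,DD} finds a point near $S(v)$ with $\|v\|=\widetilde O(n^{-1/2})$. A randomly tilted empirical problem \cite{ADS} finds, offline, a point in $S(v)$ with $\|v\|=O(\sqrt{d/n})$. These bounds ignore the shape of the noise and can be polynomially weaker than \eqref{eq:introS}. For the loss $\frac12(x_1-z)^2+x_2^4$ they give an error of order $n^{-1/6}$, whereas \eqref{eq:introS} gives $\widetilde O(n^{-1/3})$.

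Our argument does not analyze a noisy iteration. Instead, we run a deterministic cutting-plane method and make the noise \emph{consistent}. Each new query is answered from a fresh batch, which is first reweighted so that it reproduces exactly the earlier replies still in use. The method then cannot tell that it is not solving one fixed problem. The difficulty is to show that, after many adaptive rounds, this problem is still close to the true one. Differences of subgradients at nearby points are typically supported on rare events, so the usual moment comparisons fail. Theorem~\ref{thm:oracle} shows that for arbitrary measurable queries, $K$ rounds with $N$ live expectations cost
$$H^2(P,Q)=O\big(K^2N\log n/n\big).$$
Theorem~\ref{thm:lower} shows that for large $n$ no oracle that retains few samples can improve this by more than the logarithm. Neither theorem involves convexity.

Reweighting a sample to match known totals is the calibration method of survey sampling \cite{DS}. Matching previously reported estimates is known there as repeated weighting \cite{KD}. Answering adaptive queries from an approximately consistent synthetic distribution is a standard device in privacy \cite{HR}, and cutting-plane methods were run on inexact statistical queries in \cite{FGV}. What we add is the combination of exact consistency, a distribution-free bound on the backward error, and small memory.

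Two limitations should be kept in mind. We work in exact real arithmetic and solve finite-dimensional convex subproblems exactly. We also do not claim that the factor $d^4\log^3n$ is optimal; where \eqref{eq:clt} applies, the method of \cite{DDJ} is far cheaper than ours.

\paragraph{Outline.} Section~\ref{sec:notation} collects notation and tools. Section~\ref{sec:oracle} describes the calibrated oracle and states its guarantee and a lower bound. Section~\ref{sec:vi} applies the oracle to variational inequalities. Section~\ref{sec:pillars} isolates the two estimates that drive the analysis. The remaining proofs are in the appendix.

\section{Notation and basic constructions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and $\BB$ for its closed unit ball. The sample space $\cZ$ is a measurable space with measurable singletons, and $\mu h$ stands for $\int h\,d\mu$. The letters $C$ and $c$ denote positive absolute constants that may change between statements.

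\subsection{Perturbations of a distribution}
The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Our alternatives will be close to $P$ in a stronger sense.

\begin{definition}[Perturbation]
An \emph{$\eps$-perturbation} of $P$ is a probability measure $Q=qP+\nu$, where $q\ge0$ is a bounded measurable function, $\nu\ge0$ is a finitely supported measure, and
$$\tfrac12P(q-1)^2+\nu(\cZ)\le\eps .$$
\end{definition}

For such a measure we have $P(q-1)=-\nu(\cZ)$. The inequality
\begin{equation}\label{eq:sqrt}
\sqrt q\ge1+\tfrac12(q-1)-\tfrac12(q-1)^2
\end{equation}
therefore gives $H^2(P,Q)\le\eps$. Next, let $g\colon\cZ\to\R^d$ satisfy $Pg=0$ and $\|g\|\le b$. Then $Qg=P((q-1)g)+\nu g$, and the Cauchy--Schwarz inequality in each direction gives
\begin{equation}\label{eq:shift}
Qg\in\sqrt{2\eps}\ \Cov_P(g)^{1/2}\,\BB+b\eps\,\BB .
\end{equation}

We will recognize perturbations through a dual test. For $s\in\R$ define
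$$\bar s=\max\{-1,\min\{s,1\}\}\qquad\text{and}\qquad\chi(s)=\bar s+\tfrac12\bar s^2 .$$
The function $\chi$ is bounded, which is the reason that no moment assumptions will be needed.

\begin{lem}[Dual test]\label{lem:dual}
Let $V$ be a finite-dimensional space of measurable functions that contains the constants. Let $\mu$ be a probability measure on a finite set $T\subset\cZ$. Suppose that for some $\eps>0$,
$$\mu h\le P\chi(h)+\eps\qquad\text{for all $h\in V$ with $h\le1$ on $T$.}$$
Then there is a $2\eps$-perturbation $Q=qP+\nu$, with $\nu$ supported on $T$, such that every $h\in V$ is $Q$-integrable and $Qh=\mu h$.
\end{lem}

\subsection{Monotone maps}\label{sec:monotone}
Let $\cX$ be compact and convex. A map $G\colon\cX\to\R^d$ is \emph{monotone} if $\ip{G(x)-G(y),x-y}\ge0$ for all $x,y\in\cX$. Its solution set is
$$\Sol(G)=\{x\in\cX:\ \ip{G(y),y-x}\ge0\ \text{ for all }y\in\cX\}.$$
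If $G$ is continuous, these are the solutions of $0\in G(x)+N_\cX(x)$. If $G$ selects subgradients of a Lipschitz convex function, they are its minimizers over $\cX$. We will use the following standard facts.

\begin{lem}\label{lem:mono}
Let $G\colon\cX\to\R^d$ be monotone.
\begin{enumerate}
\item\label{m1} The set $\Sol(G)$ is nonempty and compact.
\item\label{m2} Suppose that $\hat x\in\cX$ satisfies $\ip{G(y),\hat x-y}\le\gamma$ for all $y\in\cX$, and let $\lambda>0$. Then $\Sol(G+\lambda(\cdot-\hat x))$ is a single point $x'$, and $\|x'-\hat x\|^2\le4\gamma/\lambda$.
\item\label{m3} If $\Delta$ is continuous and $x\in\Sol(G+\Delta)$, then $x\in\Sol(G+\Delta(x))$.
\end{enumerate}
\end{lem}

\subsection{Cutting planes}
We need a cutting-plane method that keeps few cuts. The following result is due to Vaidya \cite{V}; see also \cite[Section 2.3]{B}.

\begin{thm}[Volumetric method]\label{thm:vaidya}
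Given $R\ge\rho>0$, there is a deterministic procedure that maintains a polytope described by at most $Cd$ inequalities and initially containing $R\BB$. In each step it may delete inequalities. It then proposes a point $x$, receives an arbitrary vector $g\ne0$, and adds an inequality that is valid on $\{y:\ip{g,y-x}\le0\}$. It stops after at most $Cd\log(2dR/\rho)$ steps with a polytope that contains no ball of radius $\rho$.
\end{thm}

\section{The calibrated oracle: assumptions \& guarantees}\label{sec:oracle}
In this section optimization plays no role. A \emph{client} asks for expectations over at most $K$ rounds, and an \emph{oracle} replies using a stream of $n$ independent samples from $P$.

\begin{assumption}[Requests]\label{ass:client}
In round $t$ the client supplies a list of at most $N$ measurable functions $\cZ\to\R$, beginning with the constant $1$. Let $V_t$ be their span, and let $V_0$ be the space of constants. The client also names a subspace $U_t\subset V_t\cap V_{t-1}$ containing the constants, by expressing its generators in terms of both lists. These choices may depend measurably on earlier replies, and they may depend on $P$.
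\end{assumption}

A reply is a linear functional $a_t$ on $V_t$, reported through its values on the list. We set $a_0(1)=1$. The replies are \emph{consistent} if $a_t=a_{t-1}$ on $U_t$ for all $t$. Thus $U_t$ records the earlier answers on which the client still relies.

\begin{example}[Arbitrary algorithms]\label{ex:all}
Suppose that a deterministic algorithm makes $K$ calls, each asking for $p$ expectations. These may be values, gradients, or Hessians of a nonconvex objective or of expectation constraints. Keeping every answer corresponds to $U_t=V_{t-1}$ and $N=Kp+1$.
\end{example}

\begin{example}[Cutting planes]\label{ex:cut}
The volumetric method relies only on its current cuts. If each cut is an expectation of a vector in $\R^d$, we may take $N=O(d^2)$ however large $K$ is.
\end{example}

\subsection{The oracle}
Fix $\delta\in(0,1)$ and $n\ge16K$. With $C_0$ the absolute constant of Lemma~\ref{lem:dev} below, set
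$$m=\lfloor n/K\rfloor,\qquad\kappa=\frac{C_0N\log(n/\delta)}{m},\qquad\Lambda=1000\,mK\kappa,\qquad J=\lceil4N\Lambda\rceil .$$
Between rounds the oracle keeps its last reply and a set $\cS_{t-1}$ of samples, with $\cS_0=\emptyset$. Repeated samples are counted with multiplicity. Let $\Phi(z)$ be the vector of values of the current list at $z$.

A \emph{spanner} of a finite family of such vectors is a subfamily of at most $N$ vectors that generates every member with coefficients in $[-2,2]$. A basis of maximal volume is a spanner, and a spanner can be found in polynomial time \cite{AK}. Round $t$ has three steps.

\medskip\noindent\textbf{Step 1 (Compress).} Read $m$ new samples into a buffer, one at a time. Whenever the buffer holds more than $2JN$ samples, extract $J$ spanners in succession, each from the samples not yet extracted. Keep the extracted samples and discard the others. Let $B_t$ be the final buffer and $D_t$ the set of discarded samples. Of $D_t$, record only the matrix $\sum_{z\in D_t}\Phi(z)\Phi(z)^\top$.

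\medskip\noindent\textbf{Step 2 (Calibrate).} Put $\varphi_0(s)=s+\frac12s^2$ and $\varphi_1(s)=\frac12\big((1+s)_+^2-1\big)$. Find a maximizer $u_t$ of the concave program
\begin{equation}\label{eq:qp}
\begin{aligned}
\max_{h\in U_t}\quad&F_t(h):=a_{t-1}(h)-\frac1m\sum_{z\in D_t}\varphi_0(h(z))-\frac1m\sum_{z\in B_t}\varphi_1(h(z))\\
\text{s.t.}\quad&h\le1\ \text{ on }\cS_{t-1}\cup B_t .
\end{aligned}
\end{equation}
If there is none, declare failure. Otherwise the Lagrange multipliers form a measure $\nu_t\ge0$, supported where $u_t=1$, such that
\begin{equation}\label{eq:mu}
\mu_t:=\frac1m\sum_{z\in D_t}(1+u_t(z))\,\delta_z+\frac1m\sum_{z\in B_t}(1+u_t(z))_+\,\delta_z+\nu_t
\end{equation}
satisfies $\mu_th=a_{t-1}(h)$ for all $h\in U_t$. By Carath\'eodory's theorem, we may take $\nu_t$ with at most $N$ atoms.

\medskip\noindent\textbf{Step 3 (Reply).} Return $a_t(h)=\mu_th$ for $h\in V_t$, and set $\cS_t=B_t\cup\operatorname{supp}\nu_t$.

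\medskip
Every sum over $D_t$ in Steps 2 and 3 is determined by the recorded matrix. The replies are consistent by construction. The repeated extraction in Step 1 follows the peeling construction of robust coresets \cite{AHY}.

\subsection{Guarantees}
The next theorem is the basis of all our upper bounds. It places no assumption on $P$ and no integrability assumption on the requests.

\begin{thm}[Backward stability]\label{thm:oracle}
Suppose that Assumption~\ref{ass:client} holds and $n\ge16K$. The calibrated oracle makes one pass and stores $O(KN^3\log(n/\delta))$ samples. With probability at least $1-\delta$ it does not fail, and for each round $t$ there is an $\eps$-perturbation $Q=qP+\nu$ of $P$, with $\nu$ supported on observed samples, such that
$$a_t(h)=Qh\quad\text{for all }h\in V_t,\qquad\text{where}\qquad\eps=\frac{CK^2N\log(n/\delta)}{n}.$$
\end{thm}

Applying the theorem to Example~\ref{ex:all} gives a general reduction.

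\begin{cor}[Exact simulation]
Suppose that a deterministic algorithm accesses a distribution through $K$ adaptive calls of $p$ expectations each. Run it with the calibrated oracle on $n\ge16K$ samples. With probability at least $1-\delta$, its entire execution coincides with its noiseless execution on a distribution $Q$ with $H^2(P,Q)\le CK^3p\log(n/\delta)/n$.
\end{cor}

The dependence on $K$, $N$, and $n$ in Theorem~\ref{thm:oracle} is optimal up to the logarithm.

\begin{thm}[Lower bound]\label{thm:lower}
Let $N\ge3$ and $n\ge\max\{K(M+3),K^3N^2\}$. Consider a possibly randomized oracle that replies consistently, reads at most $n$ samples, and carries at most $M$ of them from one round to the next. Suppose that it learns about samples only by evaluating functions that have already been requested. Then there are a distribution $P$ and a client satisfying Assumption~\ref{ass:client} such that
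$$\EE\Big[\inf\big\{H^2(P,Q):\ Qh=a_K(h)\text{ for all }h\in V_K\big\}\Big]\ge\frac{cK^2N}{n},$$
where the infimum of the empty set is taken to be $1$.
\end{thm}

\section{Near-optimality for variational inequalities}\label{sec:vi}
We now return to \eqref{eq:vi}. The following assumption is in force throughout the section.

\begin{assumption}[Bounded monotone problem]\label{ass:vi}
The set $\cX\subset R\BB$ is compact and convex, contains a ball of radius $r$, and is given by a separation oracle. The map $A\colon\cX\times\cZ\to\R^d$ is measurable, each $A(\cdot,z)$ is monotone, and $\|A(x,z)\|\le L$.
\end{assumption}

We speak of the \emph{convex case} when $A(\cdot,z)$ selects subgradients of an $L$-Lipschitz convex function $f(\cdot,z)$. We normalize these functions to vanish at a fixed point and write $f_Q(x)=\EE_{z\sim Q}f(x,z)$.

Fix $\eta,\delta\in(0,1)$ and put $\zeta=\eta^2/(16n)$. The \emph{calibrated cutting-plane method} runs the volumetric method with $\rho=\zeta r$. A proposed point outside $\cX$ receives a separating vector. A proposed point $x_t\in\cX$ starts a round of the calibrated oracle, as in Example~\ref{ex:cut}. The space $U_t$ is spanned by $1$ and the coordinates of $A(x_s,\cdot)$, for those $x_s\in\cX$ whose cuts are still present. The space $V_t$ also contains the coordinates of $A(x_t,\cdot)$. The reply $g_t$ for $A(x_t,\cdot)$ is the next cut; if $g_t=0$, the method stops and returns $x_t$.

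At termination, let $I$ index the remaining cuts that were made at points of $\cX$. The method finds a probability vector $w$ on $I$ that minimizes
\begin{equation}\label{eq:cert}
\max_{y\in\cX}\ \sum_{s\in I}w_s\ip{g_s,x_s-y},
\end{equation}
and returns $\hat x=\sum_{s\in I}w_sx_s$. This is an accuracy certificate in the sense of \cite{NOR}, and computing it uses no samples. If any step fails, the method returns an arbitrary point of $\cX$. It does not need to know $L$. For a sufficiently large absolute constant $C$, set
$$\ell=\log\frac{2dnR}{r\eta\delta}\qquad\text{and}\qquad\eps=\frac{Cd^4\ell^3}{n}.$$

\begin{thm}[Solving a nearby problem]\label{thm:vi}
Suppose that Assumption~\ref{ass:vi} holds and $\eps\le1$. The method evaluates each arriving sample at $O(d)$ points and stores $O(d^7\ell^2)$ samples. With probability at least $1-\delta$, there is an $\eps$-perturbation $Q$ of $P$ with the following properties.
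\begin{enumerate}
\item The unique point $x'\in\Sol\big(A_Q+\frac{L}{2Rn}(\cdot-\hat x)\big)$ satisfies $\|\hat x-x'\|\le\eta R$.
\item In the convex case, $f_Q(\hat x)-\min_\cX f_Q\le\frac12\eta LR$.
\end{enumerate}
\end{thm}

\subsection{The local minimax risk}
The supremum in \eqref{eq:bench} is over all distributions on $\cZ$. We require the sample space to contain some simple losses.

\begin{assumption}[Alternatives]\label{ass:alt}
The maps $A(\cdot,z)$, $z\in\cZ$, include every constant map of norm at most $L$ and every map $y\mapsto\frac L{2R}(y-x)$ with $x\in\cX$.
\end{assumption}

This assumption does not restrict $P$, since these maps can be adjoined to $\cZ$ with probability zero. It only specifies the alternatives against which the benchmark is computed.

\begin{thm}[Near-optimality on every instance]\label{thm:minimax}
Suppose that Assumptions~\ref{ass:vi} and \ref{ass:alt} hold, and let $1\le k\le1/(24\eps)$. For every $P$, the following hold with probability at least $1-\delta$.
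\begin{enumerate}
\item Simultaneously for all seminorms $\|\cdot\|_\circ\le\|\cdot\|$, with $\err_Q(x)=\min_{y\in\Sol(A_Q)}\|x-y\|_\circ$,
$$\err_P(\hat x)\le10\,\fM_k(P)+\eta R .$$
\item In the convex case, with $\err_Q(x)=f_Q(x)-\min_\cX f_Q$,
$$\err_P(\hat x)\le10\,\fM_k(P)+\eta LR .$$
\end{enumerate}
\end{thm}

The choice $\eta=\delta=n^{-10}$ gives the statement in the introduction. Since seminorms are allowed, the same point $\hat x$ is nearly optimal for every linear functional of the solution, even when different functionals have different optimal rates.

\subsection{The solution map and exact asymptotics}
To compare with \eqref{eq:clt}, define
$$S(v)=\Sol(A_P-v),\qquad\xi(x,z)=A(x,z)-A_P(x),\qquad\Sigma(x)=\Cov_P(\xi(x,\cdot)).$$
We now suppose that the noise $\xi(\cdot,z)$ is continuous. This covers a smooth sampled map plus an arbitrary deterministic subgradient, which is the structure considered in \cite{DDJ}. The method does not need to know the two summands separately.

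\begin{cor}\label{cor:S}
In the setting of Theorem~\ref{thm:vi}, suppose that $\xi(\cdot,z)$ is continuous for every $z$. With probability at least $1-\delta$, there are $x'$ and $v$ such that
$$\|\hat x-x'\|\le\eta R,\qquad x'\in S(v),\qquad v\in\sqrt{2\eps}\ \Sigma(x')^{1/2}\,\BB+3L\eps\,\BB .$$
\end{cor}

In particular, suppose that $S$ maps a neighborhood of the origin into an active manifold. Then, once $\eps$ is small, $\hat x$ lies within $\eta R$ of that manifold on the same event.

One step of variance reduction, as in \cite{FGKS}, moves the factor $d^4\ell^3$ to a lower-order term. Put $n'=\lfloor n/\log n\rfloor$, $\delta=1/n$, and $\eta=n^{-\log n}$. Run the method on the first $n'$ samples to obtain a point $x_0$. Let $b$ be the average of $A(x_0,z)$ over the next $n-2n'$ samples. Finally, run the method on the last $n'$ samples with the monotone maps
$$\widetilde A(x,z)=A(x,z)-A(x_0,z)+b,$$
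and call the result $\hat x_n$.

\begin{thm}[Exact asymptotics]\label{thm:exact}
Suppose that Assumption~\ref{ass:vi} holds, that $\xi(\cdot,z)$ is continuous for every $z$, and that $S(0)=\{x^\star\}$. Suppose also that for some $\alpha,\beta>0$,
\begin{equation}\label{eq:holder}
\sup_{x\in S(v)}\|x-x^\star\|\le\beta\|v\|^\alpha\qquad\text{and}\qquad P\|\xi(x,\cdot)-\xi(x^\star,\cdot)\|^2\le\beta\|x-x^\star\|^\alpha
\end{equation}
for all $v\in\R^d$ and $x\in\cX$. Then there is a sequence $\omega_n\to0$ such that, with probability tending to one, $\hat x_n$ lies within $Rn^{-\log n}$ of $S(v)$ for some $v$ satisfying
$$\Big\|v+\frac1n\sum_{i=1}^n\xi(x^\star,z_i)\Big\|\le\frac{\omega_n}{\sqrt n}.$$
Suppose in addition that $\sup_{x\in S(v)}\|x-x^\star-\psi(v)\|=o(\|v\|^\gamma)$ as $v\to0$, where $\psi$ is continuous and positively homogeneous of degree $\gamma>0$. Then
$$n^{\gamma/2}(\hat x_n-x^\star)\xrightarrow{D}\psi(W),\qquad W\sim\mathsf N(0,\Sigma(x^\star)).$$
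\end{thm}

The first bound in \eqref{eq:holder} holds whenever $\cX$ and $A_P$ are semi-algebraic and the solution is unique. Indeed, $t\mapsto\sup\{\|x-x^\star\|:x\in S(t\BB)\}$ is then a bounded semi-algebraic function that tends to zero with $t$. A linear $\psi$ gives the covariance in \eqref{eq:clt}, with no manifold or Whitney-type conditions. The case $\gamma=1$ gives limits of the kind found for sample average approximation in \cite{KR}, and $\gamma<1$ covers flat minima.

\section{The two pillars of the proof of Theorem~\ref{thm:oracle}}\label{sec:pillars}
Let $P_t$ be the empirical measure of the batch $D_t\cup B_t$. Write $\|g\|_t^2=P_tg^2$ and $T_t=D_t\cup\cS_t$. We will propagate the hypothesis of the dual test from one round to the next:
\begin{equation}\label{eq:inv}
\mu_t\ge0,\qquad\text{and}\qquad a_t(h)\le P\chi(h)+3t\kappa\quad\text{for all $h\in V_t$ with $h\le1$ on $T_t$.}
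\end{equation}
Randomness enters only through the following lemma, which fixes the constant $C_0$.

\begin{lem}[Uniform deviations]\label{lem:dev}
If $C_0$ is large enough, then conditionally on the earlier rounds, with probability at least $1-\delta/K$, all $h,u\in V_t$ satisfy
\begin{gather}
|(P-P_t)(\chi(h)-\chi(u))|\le2\sqrt\kappa\,\|\bar h-\bar u\|_t+\kappa,\label{eq:d1}\\
P\bar h^2\le\tfrac32\big(\|\bar h\|_t^2+\kappa\big),\qquad\qquad\|\bar h\|_t^2\le2P\bar h^2+3\kappa .\label{eq:d2}
\end{gather}
\end{lem}

Call a round \emph{typical} if these inequalities hold. The first pillar says that discarding samples does no harm. The program \eqref{eq:qp} imposes no constraints on discarded samples, yet its solution satisfies the missing ones.

\begin{proposition}[Pillar I: discarded samples are inactive]\label{prop:one}
Suppose that rounds $1,\dots,t$ are typical and, if $t\ge2$, that \eqref{eq:inv} holds in round $t-1$. Then \eqref{eq:qp} has a maximizer, and every maximizer $u_t$ satisfies
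\begin{equation}\label{eq:one}
|u_t|\le1\ \text{ on }D_t\qquad\text{and}\qquad a_{t-1}(u_t)\le P\chi(u_t)+3(t-1)\kappa .
\end{equation}
\end{proposition}

The second pillar says that the backward error grows additively. Losing even a constant factor per round would make the bound exponential in $K$.

\begin{proposition}[Pillar II: additive growth]\label{prop:two}
If round $t$ is typical and \eqref{eq:one} holds, then \eqref{eq:inv} holds in round $t$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
With probability at least $1-\delta$, every round that is played is typical. By induction, the two pillars show that no round fails and that \eqref{eq:inv} always holds. Consistency gives $\mu_t1=1$, so $\mu_t$ is a probability measure on $T_t$. Lemma~\ref{lem:dual} now provides a $6K\kappa$-perturbation that agrees with $a_t$ on $V_t$. Since $m\ge n/(2K)$, we have $6K\kappa\le12C_0K^2N\log(n/\delta)/n$. At any moment the oracle holds $O(JN)=O(KN^3\log(n/\delta))$ samples.
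\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:notation}}
\subsection{Proof of Lemma~\ref{lem:dual}}
The moments of $\mu$ may lie on the boundary of the cone of attainable moments. We therefore pass to a face before applying duality.

Put $\pi=P+\sum_{z\in T}\delta_z$. For a measurable set $Y$, let $V_Y$ be the space of restrictions of $V$ to $Y$, modulo equality $\pi$-almost everywhere. Call $Y$ \emph{admissible} if $\mu(Y)=1$ and
\begin{equation}\label{eq:adm}
\mu h\le P(\chi(h)1_Y)-\tfrac12P(Y^c)+\eps\qquad\text{for all $h\in V$ with $h\le1$ on $T\cap Y$.}
\end{equation}
The set $\cZ$ is admissible. Fix an admissible $Y$ for which $\dim V_Y$ is smallest.

Suppose that $g\in V$ is nonnegative $\pi$-almost everywhere on $Y$ and $\mu g=0$. We claim that $g=0$ in $V_Y$. Put $Y'=Y\cap\{g=0\}$, so that $\mu(Y')=1$. If $h\le1$ on $T\cap Y'$, then $h-jg\le1$ on $T\cap Y$ for large $j$. Moreover $\chi(h-jg)\to-\frac12$ wherever $g>0$. Applying \eqref{eq:adm} to $h-jg$ and using bounded convergence shows that $Y'$ is admissible. The restriction map $V_Y\to V_{Y'}$ is onto and annihilates $g$, so minimality proves the claim.

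Now consider pairs $(q,\nu)$ in which $q\ge0$ is bounded and vanishes off $Y$, the measure $qP$ integrates $V$, and $\nu\ge0$ is supported on $T\cap Y$. The measures $qP+\nu$ induce a convex cone $\mathcal C$ of functionals on $V_Y$, and $\mu\in\mathcal C$. Let $Y_j$ be the subset of $Y$ on which a fixed basis of $V$ is bounded by $j$.

If $\mu$ were not interior to $\mathcal C$, a supporting hyperplane would give a nonzero $g\in V_Y$ that is nonnegative on $\mathcal C$ and has $\mu g=0$. Testing with point masses and with $q=1_{Y_j\cap\{g<0\}}$ would show that $g\ge0$ almost everywhere on $Y$, contradicting the claim. Hence $\mu$ is interior.

For $a\in\mathcal C$, let $\Gamma(a)$ be the infimum of $\frac12P(q-1)^2+\nu(\cZ)$ over the pairs that induce $a$. This function is finite and convex on $\mathcal C$, so it has a subgradient $h$ at $\mu$. Thus every pair satisfies
$$\Gamma(\mu)\le\mu h-P\big(qh-\tfrac12(q-1)^2\big)+\nu(1-h).$$
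Taking large point masses for $\nu$ shows that $h\le1$ on $T\cap Y$. Now take $\nu=0$ and $q=(1+\bar h)1_{Y_j}$. The integrand $qh-\frac12(q-1)^2$ is at least $\chi(h)$ on $Y_j$ and equals $-\frac12$ elsewhere. Letting $j\to\infty$ and using \eqref{eq:adm}, we obtain $\Gamma(\mu)\le\eps$. Some pair that induces $\mu$ therefore has cost at most $2\eps$. Its total mass is one because $1\in V$.\qed

\subsection{Proof of Lemma~\ref{lem:mono}}
Take $y_1,\dots,y_j\in\cX$ and a probability vector $w$. The point $x=\sum_iw_iy_i$ satisfies
$$\sum_iw_i\ip{G(y_i),y_i-x}=\tfrac12\sum_{i,i'}w_iw_{i'}\ip{G(y_i)-G(y_{i'}),y_i-y_{i'}}\ge0 .$$
By the minimax theorem, any finitely many of the inequalities defining $\Sol(G)$ have a common solution in $\cX$. Compactness gives part~\ref{m1}.

For part~\ref{m2}, put $G'=G+\lambda(\cdot-\hat x)$. If $x'\ne x''$ were both solutions, then $\ip{G'(y),x'-x''}$ would vanish on the open segment between them, which contradicts strong monotonicity. Testing the solution $x'$ at $y=(x'+\hat x)/2$ gives $\lambda\|\hat x-y\|^2\le\ip{G(y),\hat x-y}\le\gamma$, as required.

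For part~\ref{m3}, fix $y\in\cX$ and put $y_s=x+s(y-x)$ for $s\in(0,1)$. Then
$$\ip{G(y),y-x}\ge\ip{G(y_s),y-x}\ge-\ip{\Delta(y_s),y-x},$$
and it remains to let $s\to0$.\qed

\section{Proofs from Section~\ref{sec:pillars}}
We use one fact about a convex function $\varphi\colon\R\to\R$ with a $1$-Lipschitz derivative, such as $\varphi_0$ or $\varphi_1$:
\begin{equation}\label{eq:coco}
\varphi(s)\ge\varphi(s')+\varphi'(s')(s-s')+\tfrac12\big(\varphi'(s)-\varphi'(s')\big)^2 .
\end{equation}
Note also that $\varphi_0\ge\varphi_1\ge\chi$. For $s\le1$ we have $\varphi_1(s)=\chi(s)$ and $\varphi_1'(s)=1+\bar s$.

\subsection{Proof of Lemma~\ref{lem:dev}}
We apply \cite[Theorem 6]{MP}, which states the following. Let $\mathcal F$ be a class of $[0,1]$-valued functions whose restriction to any $2m$ points has a $1/m$-cover of size at most $\mathcal N$ in the maximum norm. Let $m\ge16$ and $\tau=\log(10\mathcal N/\delta')$. With probability at least $1-\delta'$, the true mean of every $f\in\mathcal F$ exceeds its mean over $m$ independent samples by at most
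$$\sqrt{18\,\widehat{\mathrm{Var}}(f)\,\tau/m}+15\tau/(m-1),$$
where $\widehat{\mathrm{Var}}$ is the unbiased sample variance.

Conditionally on earlier rounds, $V_t$ is fixed and batch $t$ is an independent sample from $P$. Let $\mathcal F$ consist of the functions $(2\pm g)/4$, where $g=\chi(h)-\chi(u)$ or $g=\bar h^2$, with $h,u\in V_t$.

Given $2m$ points $z_i$, consider the conditions $h(z_i)>j/m$ for integers $|j|\le m$. These are at most $6m^2$ halfspaces in a space of dimension at most $N$, so they produce at most $(6m^2+1)^N$ patterns. Within one pattern, each $\bar h(z_i)$ varies by at most $1/m$. Both $\chi(h)$ and $\bar h^2$ are $2$-Lipschitz functions of $\bar h$. Hence $\mathcal N\le4(6m^2+1)^{2N}$.

With $\delta'=\delta/K$ we get $\tau\le CN\log(n/\delta)$. For large enough $C_0$, every $g$ as above therefore satisfies
$$|(P-P_t)g|\le\sqrt\kappa\,\|g\|_t+\kappa .$$
This gives \eqref{eq:d1}. For $g=\bar h^2$ the right side is at most $\frac12\|\bar h\|_t^2+\frac32\kappa$, which gives \eqref{eq:d2}.\qed

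\subsection{Proof of Proposition~\ref{prop:one}}
We first record what compression guarantees. In any round $s$,
\begin{equation}\label{eq:peel}
h\in V_s\ \text{ and }\ \|\bar h\|_s^2\le1000K\kappa\qquad\Longrightarrow\qquad|h|\le1\ \text{ on }D_s .
\end{equation}
Indeed, suppose that $|h(z)|>1$ for some $z\in D_s$. When $z$ was discarded, it was generated with coefficients in $[-2,2]$ by each of $J$ disjoint spanners from the same batch. On each spanner the sum of $|h|$ exceeds $\frac12$. The sum of $|\bar h|$ then exceeds $\frac12$ as well, and so the sum of $\bar h^2$ exceeds $1/(4N)$. Thus $m\|\bar h\|_s^2>J/(4N)\ge\Lambda$, which proves \eqref{eq:peel}.

If $t=1$, then $U_1$ consists of the constants. The unique maximizer is $u_1=0$, and \eqref{eq:one} holds. Now let $t\ge2$, and let $\mathcal L$ be the set of feasible points of \eqref{eq:qp} with $F_t(h)\ge0$. This set is convex and contains $0$.

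Take $h\in\mathcal L$ with $P\bar h^2\le450K\kappa$. By \eqref{eq:d2} in round $t-1$, we have $\|\bar h\|_{t-1}^2\le903K\kappa$. Hence \eqref{eq:peel} and feasibility give
\begin{equation}\label{eq:old}
h\le1\ \text{ on }T_{t-1}.
\end{equation}
The same is then true of $h/2$. Using $\varphi_i\ge\chi$, then \eqref{eq:inv} in round $t-1$, and then \eqref{eq:d1} with $u=0$, we obtain
$$F_t(h/2)\le a_{t-1}(h/2)-P_t\chi(h/2)\le3(t-1)\kappa+2\sqrt\kappa\,\|\bar h\|_t+\kappa .$$

For a bound in the other direction, apply \eqref{eq:coco} from the midpoint of $0$ and $s$ to both endpoints. For $i=0,1$ this gives
$$\tfrac12\varphi_i(s)-\varphi_i(s/2)\ge\tfrac18\big(\varphi_i'(s)-1\big)^2\ge\tfrac18\bar s^2 .$$
Therefore $F_t(h/2)\ge\frac12F_t(h)+\frac18\|\bar h\|_t^2\ge\frac18\|\bar h\|_t^2$. We combine the two bounds with $2\sqrt\kappa\,\|\bar h\|_t\le\frac1{16}\|\bar h\|_t^2+16\kappa$, and then use \eqref{eq:d2}. The result is
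\begin{equation}\label{eq:loc}
\|\bar h\|_t^2\le16(3t+14)\kappa\le272K\kappa\qquad\text{and}\qquad P\bar h^2\le410K\kappa .
\end{equation}

The function $h\mapsto P\bar h^2$ is continuous on the convex set $\mathcal L$ and vanishes at $0$. We have just shown that it takes no value in $(410K\kappa,450K\kappa]$. It is therefore at most $410K\kappa$ throughout $\mathcal L$, so \eqref{eq:old} and \eqref{eq:loc} hold for every $h\in\mathcal L$.

By \eqref{eq:old} and \eqref{eq:inv}, every $h\in\mathcal L$ satisfies $a_{t-1}(h)\le P\chi(h)+3(t-1)\kappa$. By \eqref{eq:loc} and \eqref{eq:peel}, it also satisfies $|h|\le1$ on $D_t$. In particular $F_t\le2+3K\kappa$ on $\mathcal L$, and hence on the whole feasible set. With slack variables for the positive parts, \eqref{eq:qp} is a quadratic program that is bounded above on a nonempty polyhedron. It therefore has a maximizer \cite{FW}. Every maximizer lies in $\mathcal L$, which proves \eqref{eq:one}.\qed

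\subsection{Proof of Proposition~\ref{prop:two}}
Write $u=u_t$. We have $|u|\le1$ on $D_t$ and $u\le1$ on $B_t$. Hence \eqref{eq:mu} reads
$$\mu_t=(1+\bar u)P_t+\nu_t\ge0 .$$
Let $h\in V_t$ satisfy $h\le1$ on $T_t$. On the support of $\nu_t$ we have $h\le1=u$, so $\nu_t(h-u)\le0$. On the batch both $h$ and $u$ are at most $1$, so \eqref{eq:coco} for $\varphi_1$ is an inequality for $\chi$. Together with \eqref{eq:d1}, this gives
\begin{align*}
a_t(h)-a_t(u)&\le P_t\big((1+\bar u)(h-u)\big)\\
&\le P_t(\chi(h)-\chi(u))-\tfrac12\|\bar h-\bar u\|_t^2\\
&\le P(\chi(h)-\chi(u))+\kappa+2\sqrt\kappa\,\|\bar h-\bar u\|_t-\tfrac12\|\bar h-\bar u\|_t^2\\
&\le P(\chi(h)-\chi(u))+3\kappa .
\end{align*}
Since $u\in U_t$, consistency gives $a_t(u)=a_{t-1}(u)$. Adding the second inequality in \eqref{eq:one} yields \eqref{eq:inv}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
Put $p=N-2$ and $\cZ=\{0,1\}^{K\times p}$. Draw the numbers $\theta_{tj}$ independently and uniformly from $[0,1]$. Under $P$, let the coordinates $z_{tj}$ be independent Bernoulli variables with means $\theta_{tj}$. It suffices to prove the bound on average over $\theta$.

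Let $\Psi_0=0$. In round $t$ the client lists $1,\Psi_{t-1},z_{t1},\dots,z_{tp}$ and takes $U_t=\operatorname{span}\{1,\Psi_{t-1}\}$. After the reply, it sets
$$e_{tj}=a_t(z_{tj})-\theta_{tj}\qquad\text{and}\qquad\Psi_t=\Psi_{t-1}+\sum_j\operatorname{sign}(e_{tj})\,z_{tj}.$$
Consistency gives $a_K(\Psi_K)-P\Psi_K=\sum_{t,j}|e_{tj}|$.

The function $g=\Psi_K-P\Psi_K$ satisfies $|g|\le Kp$ and $Pg^2\le Kp/4$. For any $Q$, write $dQ-dP=(\sqrt{dQ}-\sqrt{dP})^2+2\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP})$. This shows that
$$|Qg|\le2Kp\,H^2(P,Q)+\sqrt{2Kp\,H^2(P,Q)}.$$
Let $b$ be the expectation of the infimum in the theorem. Jensen's inequality gives
\begin{equation}\label{eq:lb}
\sum_{t,j}\EE\min\{|e_{tj}|,1\}\le2Kp\,b+\sqrt{2Kp\,b}.
\end{equation}

We next bound the left side from below. Suppose that the oracle reads $m_t$ samples in round $t$; this number may be chosen adaptively. We may reveal to it row $t$ of every sample to which it has access in that round. There are $m'\le M+m_t$ such samples. Everything it has seen before is independent of row $t$ of $\theta$ and of the samples.

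At the time of the reply, the posterior law of $\theta_{tj}$ is therefore a log-concave beta distribution. If its mean is $\hat\theta$, its variance is $s^2=\hat\theta(1-\hat\theta)/(m'+3)$. A log-concave density with variance $s^2$ is bounded by $1/s$ \cite[Lemma 5.5]{LV}. The posterior expectation of $\min\{|e_{tj}|,1\}$ is thus at least $s/4$. By Jensen's and H\"older's inequalities,
$$\tfrac16\le\EE\big[\hat\theta(1-\hat\theta)\big]\le\EE\big[s^{2/3}(m'+3)^{1/3}\big]\le(\EE s)^{2/3}(\EE m_t+M+3)^{1/3}.$$
We also have $\sum_t\EE m_t\le n$ and $M+3\le n/K$. By convexity of $x\mapsto x^{-1/2}$, the left side of \eqref{eq:lb} is at least $cKp\sqrt{K/n}$. Hence
$$b\ge c\min\big\{\sqrt{K/n},\,K^2N/n\big\}.$$
The minimum is the second term because $n\ge K^3N^2$.\qed

\section{Proofs from Section~\ref{sec:vi}}
\subsection{Proof of Theorem~\ref{thm:vi} and Corollary~\ref{cor:S}}
By Theorem~\ref{thm:vaidya}, the oracle is used with $K=O(d\ell)$ and $N=O(d^2)$. If the constant in the definition of $\eps$ is large enough, then $\eps\le1$ implies $n\ge16K$. The resource bounds follow from Theorem~\ref{thm:oracle}. We work on the event of that theorem.

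Let $Q$ be the perturbation associated with the last round played. Then $g_s=A_Q(x_s)$ for all $s\in I$, and in particular $\|g_s\|\le L$. We claim that for every $y\in\cX$ there is $s\in I$ with
$$\ip{g_s,x_s-y}\le\gamma:=2\zeta LR .$$
Suppose not, and consider the set $y+\zeta(\cX-y)$. It is contained in $\cX$, so it satisfies the initial inequalities and all separating cuts. It lies within $2\zeta R$ of $y$, so it also satisfies every cut in $I$. It contains a ball of radius $\zeta r$, which contradicts Theorem~\ref{thm:vaidya}.

By the minimax theorem, the optimal value of \eqref{eq:cert} is at most $\gamma$. If the method stops because $g_t=0$, the same bound holds with all weight on $x_t$. Monotonicity of $A_Q$ now gives
$$\ip{A_Q(y),\hat x-y}\le\sum_sw_s\ip{A_Q(x_s),x_s-y}\le\gamma\qquad\text{for all }y\in\cX .$$
Lemma~\ref{lem:mono}(\ref{m2}) with $\lambda=L/(2Rn)$ yields $\|\hat x-x'\|^2\le16\zeta nR^2=\eta^2R^2$. In the convex case, the same weighted sum bounds $f_Q(\hat x)-f_Q(y)$, and $\gamma\le\frac12\eta LR$. This proves the theorem.

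For the corollary, put $\Delta(y)=Q\xi(y,\cdot)+\lambda(y-\hat x)$. This map is continuous by bounded convergence, and $x'\in\Sol(A_P+\Delta)$. By Lemma~\ref{lem:mono}(\ref{m3}), we have $x'\in S(v)$ for $v=-\Delta(x')$. The bound on $v$ follows from \eqref{eq:shift}, since $\|\xi\|\le2L$ and $\lambda\|x'-\hat x\|\le L/n\le L\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
We use Le Cam's two-point argument. Suppose that $H^2(P,Q')\le6\eps$ and that $\err_P(x)+\err_{Q'}(x)\ge\Delta\ge0$ for all $x$. By \cite[Lemma 2.3]{T},
$$\int\min\{dP^{\otimes k},dQ'^{\otimes k}\}\ge\tfrac12(1-6\eps)^{2k}\ge\tfrac14 .$$
The two risks of any estimator therefore sum to at least $\Delta/4$, and so
\begin{equation}\label{eq:lecam}
\Delta\le8\,\fM_k(P).
\end{equation}
The right side is deterministic, so $Q'$ may depend on the outcome of the algorithm. We work on the event of Theorem~\ref{thm:vi} and write $Q=qP+\nu$.

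\medskip\noindent\emph{Distance.} Choose $z_0\in\cZ$ with $A(y,z_0)=\frac L{2R}(y-\hat x)$, and put $Q'=(nQ+\delta_{z_0})/(n+1)$. Then $\Sol(A_{Q'})=\{x'\}$ and $H^2(P,Q')\le\eps+\frac1{2n}\le6\eps$. For every $x$, the triangle inequality gives $\err_P(x)+\err_{Q'}(x)\ge\err_P(x')$. By \eqref{eq:lecam},
$$\err_P(\hat x)\le\err_P(x')+\eta R\le8\,\fM_k(P)+\eta R .$$

\medskip\noindent\emph{Objective value.} We would like to use the alternative $2Q-P$, but it may not be a positive measure. To correct this, put $u=(\frac12-q)_+$. Since $u\le\frac12(q-1)^2$, we have $Pu\le\eps$. Choose $z_0$ so that $A(\cdot,z_0)$ is the constant $-P(uA(\hat x,\cdot))/Pu$, or arbitrarily if $Pu=0$. Define
$$\widetilde Q=Q+uP+(Pu)\,\delta_{z_0}.$$
The function $f_{\widetilde Q}-f_Q$ is convex and has a zero subgradient at $\hat x$. Hence $\hat x$ minimizes $f_{\widetilde Q}$ to within $\frac12\eta LR$.

The measure $2\widetilde Q-P$ is nonnegative and has mass $\sigma=1+4Pu\le1+4\eps\le\frac76$. Put $Q'=(2\widetilde Q-P)/\sigma$. Then $\sigma Q'\ge q'P$ for $q'=2\max\{q,\frac12\}-1$. We have $|q'-1|\le2|q-1|$ and $P(q'-1)\ge-2\nu(\cZ)$, so \eqref{eq:sqrt} gives $P\sqrt{q'}\ge1-4\eps$. Consequently
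$$H^2(P,Q')\le1-\sigma^{-1/2}(1-4\eps)\le6\eps .$$

Finally, $f_P+\sigma f_{Q'}=2f_{\widetilde Q}$. For every $x\in\cX$ it follows that
$$\err_P(x)+\sigma\,\err_{Q'}(x)\ge\err_P(\hat x)+\sigma\,\err_{Q'}(\hat x)-\eta LR\ge\err_P(\hat x)-\eta LR .$$
Applying \eqref{eq:lecam} with $\Delta=(\err_P(\hat x)-\eta LR)_+/\sigma$ completes the proof, since $8\sigma\le10$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
In both runs of the method, $\ell=O(\log^2n)$ and $\eps=O(\log^7n/n)$. We discard the exceptional events of Corollary~\ref{cor:S}, whose total probability is at most $2/n$.

The first run returns a point within $\eta R$ of $S(v)$, where $\|v\|=O(\sqrt\eps)$. By \eqref{eq:holder}, $\|x_0-x^\star\|=O(n^{-\alpha/3})$. Put $e=b-A_P(x_0)$, which is the average of $\xi(x_0,z_i)$ over $n-2n'$ fresh samples. Conditionally on $x_0$, replacing $x_0$ by $x^\star$ in this average changes it by a centered vector with second moment $o(1/n)$. Extending the average to all $n$ samples has an effect of the same order, since $n'=o(n)$. Hence
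\begin{equation}\label{eq:e}
e=\frac1n\sum_{i=1}^n\xi(x^\star,z_i)+o_P(n^{-1/2}).
\end{equation}

Now condition on $x_0$ and $b$. The maps $\widetilde A(\cdot,z)$ are monotone and bounded by $3L$. Their mean is $A_P+e$, and their noise is $\xi(\cdot,z)-\xi(x_0,z)$. Corollary~\ref{cor:S} therefore places $\hat x_n$ within $\eta R$ of a point $x'\in S(v'-e)$, where
$$\|v'\|\le\sqrt{2\eps}\,\tau+9L\eps\qquad\text{and}\qquad\tau^2=P\|\xi(x',\cdot)-\xi(x_0,\cdot)\|^2 .$$
The crude bound $\tau\le4L$, together with \eqref{eq:holder} and \eqref{eq:e}, gives $\|x'-x^\star\|=O(n^{-\alpha/3})$ with probability tending to one. The second bound in \eqref{eq:holder} then improves the estimate to $\tau=O(n^{-\alpha^2/6})$. Thus $\|v'\|=o(n^{-1/2})$, and $v=v'-e$ has the stated form.

For the last assertion, the expansion of $S$ and the homogeneity of $\psi$ give
$$n^{\gamma/2}(\hat x_n-x^\star)=\psi(\sqrt n\,v)+o_P(1).$$
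Since $\psi$ is uniformly continuous on bounded sets, we may replace $\sqrt n\,v$ by $-n^{-1/2}\sum_i\xi(x^\star,z_i)$. The central limit theorem and the continuous mapping theorem finish the proof.\qed

\end{document}
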